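# Synthetic Control with Surrogates under Frequent Structural Breaks: Minimax Rates with Unknown Dates and Weak Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogates allow a synthetic control to be fitted to post-intervention data alone, so its weights can in principle be relearned after every structural break. We determine how frequent the breaks can be. We consider the linear factor model with uncontaminated surrogates, $n$ independent post-intervention periods, and bounded weights and moments. All parameters may change at unknown dates, provided that each regime lasts at least $m$ periods and the proxies keep strength at least $\kappa$. For $\kappa\le1/8$ and $\kappa^2n\ge e$, the minimax root mean squared error for the average treatment effect on the treated (ATT) is of order
$$(\kappa^2n)^{-1/2}+\exp\Big\{-\Theta\Big(\kappa\min\big\{m,\sqrt{m\log(\kappa^2n)}\big\}\Big)\Big\}.$$
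The parametric rate therefore survives exactly when $\kappa^2m$ is at least of order $\log(\kappa^2n)$, and consistency is possible even when $\kappa^2m\to0$. For fixed $m$ and $\kappa<1$, knowing the break dates does not change the limiting minimax risk, which equals $\{(1-\kappa)/(1+\kappa)\}^{m/2+o(m)}$ as $m$ grows. For fixed $\kappa$ and $m/\log n\to\infty$, our estimator has the influence function of regime-by-regime GMM, although it never locates a break.

## 1 Introduction

The synthetic control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) learns a relation between a treated unit and its donors before an intervention and carries that relation forward. Over a long horizon the relation may change. Donors alone offer no remedy, because a change in the treated unit's factor loadings looks exactly like a treatment effect that moves with the factors.

Liu, Tchetgen Tchetgen and Varjão (2023), henceforth LTV, add *surrogates*, which are series driven by the same latent factors as the causal effect. They show that the synthetic weights and the ATT can then be identified from post-intervention data alone. Structural breaks are part of their motivation, but their theory keeps the loadings fixed, and one post-intervention break can make their post-intervention estimator inconsistent (Remark 3.1). Their identification argument, however, applies separately between any two breaks. This paper asks how far it can be pushed when the regimes are numerous, short and undated.

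We give lower and upper bounds on the minimax risk that match up to multiplicative constants and a constant in the exponent. They are uniform in the horizon $n$, the minimum regime length $m$ and the proxy strength $\kappa\le1/8$, provided $\kappa^2n\ge e$. For proxies of fixed strength, the ATT can be estimated at rate $n^{-1/2}$ with order $n/\log n$ breaks at unknown dates. No estimator retains this rate if the regimes may be shorter by a sufficiently large constant factor, even one that is told the dates. With weak proxies, there is a range in which the ATT can be estimated consistently although the sign of the effect in a given regime cannot. For fixed $m$ we find the exact exponential rate of the limiting risk and show that the dates have no effect on it. The main results assume independent periods; Section 4.2 treats finite-range dependence.

The estimator has two ingredients. A linear recursion solves the proximal moment equation on a moving window without inverting an estimated matrix. We then run it on consecutive and on alternate periods, and combine the two averages so that the contributions of all windows containing a break cancel exactly in expectation.

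Our work builds on several literatures. Proximal synthetic control was developed with a time-invariant outcome bridge (Shi et al., 2021; Qiu et al., 2022). Hall et al. (2012) estimate a fixed number of breaks in instrumental variable models. Mies (2022) obtains root-$n$ estimators of time-averaged functionals under more general dependence than ours, using a consistent pilot estimate of the local moments. With known dates, our problem is an incidental parameter problem. For likelihood models, Bonhomme et al. (2024) allow the group size to be any fixed power of the number of groups, and Davezies et al. (2021) use Chebyshev approximation for average effects in logit panels. We know of no earlier minimax analysis of synthetic control with surrogates under breaks.

Several of our tools are borrowed. Removing the effect of jumps by extrapolating over lags is due to Müller and Stadtmüller (1999), and Hao et al. (2021) give an exactly unbiased version for variance estimation. Lemma 3.1 extends that idea from quadratic statistics to arbitrary functions of a window. Our recursion is a stochastic form of the heavy ball method (Polyak, 1964), averaged in the spirit of Polyak and Juditsky (1992). Kong and Valiant (2018) use unbiased estimates of polynomials to avoid inverting a matrix. The lower bound uses moment matching, as in Lepski et al. (1999) and Wu and Yang (2019). The scale $\min\{m,\sqrt{m\log n}\}$ also governs the estimation of binomial mixing distributions (Vinayak et al., 2019).

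Section 2 sets up the model, Section 3 states the main results, Section 4 treats inference and serial dependence, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Setup and Notation

Label the post-intervention periods $t=1,\dots,n$. We observe $O_t=(Y_t,W_t,X_t,Z_t)$. Here $Y_t=Y_t(1)$ is the outcome of the treated unit, $W_t\in\mathbb R^N$ contains the donors, $X_t\in\mathbb R^H$ the surrogates, and $Z_t\in\mathbb R^d$ the proxies for both. The dimensions are fixed, with $N,H\ge1$ and $d\ge p:=N+H$. Within a regime we use the model of LTV.

**Assumption 2.1** (Factor model with surrogates). There are latent factors $\lambda_t,\rho_t$ such that
$$\begin{aligned}Y_t(0)&=\lambda_t'\beta+\epsilon_{Y,t},& W_t'&=\lambda_t'\Gamma+\epsilon_{W,t}',\\ Y_t(1)-Y_t(0)&=\rho_t'\theta+\delta_t,& X_t'&=\rho_t'\Phi+\epsilon_{X,t}'.\end{aligned}$$
All variables are integrable. The errors are mutually independent and have mean zero given $(\lambda_t,\rho_t)$. There are weights with $\Gamma\alpha=\beta$ and $\Phi\gamma=\theta$. Given $(\lambda_t,\rho_t)$, the proxies $Z_t$ are independent of $(Y_t,W_t,X_t)$.

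Write $D=(W',X')'$, $\tilde X=(0_N',X')'$, $\vartheta=(\alpha',\gamma')'$ and $A=E[ZD']$. The residual $Y-D'\vartheta$ is a linear combination of the errors, so
$$E[ZY]=A\vartheta,\qquad E[Y(1)-Y(0)]=E[\tilde X]'\vartheta. \tag{1}$$

**Assumption 2.2** (Proxy strength and moments). The $p$ singular values of $A$ lie in $[\kappa,1]$, where $\kappa>0$. Moreover, $|\vartheta|\le1$ and $E\{|Z|(|D|+|Y|)+|X|\}^4\le\sigma^4$.

Here $|\cdot|$ is the Euclidean norm and $\sigma\ge3p$ is fixed. Let $\mathcal P(\kappa)$ be the set of laws of one observation that satisfy both assumptions. By (1), the mean effect is a function $\tau(P)$ of $P\in\mathcal P(\kappa)$, and $|\tau(P)|\le\sigma$.

**Assumption 2.3** (Structural breaks). The observations $O_t\sim P_t\in\mathcal P(\kappa)$ are independent. The set $\{1,\dots,n\}$ is partitioned into intervals of length at least $m$, called regimes, on each of which $P_t$ is constant.

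Loadings, weights, factor distributions and error distributions may all change between regimes, by small or large amounts. The ATT and its minimax risk are
$$\tau=\frac1n\sum_{t=1}^n\tau(P_t),\qquad R(n,m,\kappa)=\inf_{\hat\tau}\sup\{E(\hat\tau-\tau)^2\}^{1/2},$$
where the supremum is over all sequences allowed by Assumption 2.3. Let $R^\circ\le R$ be the corresponding risk when the estimator is also given the partition. Throughout, $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line.

**Remark 2.1.** The quantities $\kappa^2m$ and $\kappa^2n$ play the role of concentration parameters for one regime and for the whole sample. An independent pre-intervention sample with its own parameters changes neither risk, however long it is: fix its law and average the estimator over it. ∎

## 3 Lower Bounds and Estimation

Our main result describes the risk in terms of
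$$L=\log(\kappa^2n),\qquad \Lambda=\kappa\min\{m,\sqrt{mL}\}.$$

**Theorem 3.1** (Minimax rate). *Under Assumptions 2.1–2.3, for all $\kappa\le1/8$, $\kappa^2n\ge e$ and $1\le m\le n$,*
$$c\left(\frac1{\kappa\sqrt n}+e^{-44\Lambda}\right)\le R^\circ(n,m,\kappa)\le R(n,m,\kappa)\le C\left(\frac1{\kappa\sqrt n}+e^{-c\Lambda}\right).$$

Substituting the definition of $\Lambda$ gives two thresholds.

**Corollary 3.1.** *Consider a sequence of problems with $\kappa\le1/8$ and $\kappa^2n\to\infty$. The following hold with known or unknown dates.*

1. *The minimax risk tends to zero if and only if $\kappa m\to\infty$ and $\kappa^2mL\to\infty$.*
2. *There are constants $c_0,C_0>0$, depending only on $\sigma$, such that the risk is of order $(\kappa^2n)^{-1/2}$ if $\kappa^2m\ge C_0L$, and is at least $c(\kappa^2n)^{-1/4}$ if $\kappa^2m\le c_0L$.*

The lower bound comes from the following family.

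**Example 3.1.** Fix $\mu\in(0,1]$, put $u=(1+\mu)^2\kappa$, and let $u\le|a|\le1$. Let $\xi$ and $\chi$ be independent random signs with means $0$ and $a$. With one donor and one surrogate, set
$$\lambda=\mu+a\xi,\quad W=\mu+\chi\xi,\quad X=\rho=1,\quad Z=\frac{(\xi,1)'}{1+\mu},\quad \beta=\frac\kappa a,\quad\theta=-\frac{\mu\kappa}a.$$
The only nonzero error is $\epsilon_W=(\chi-a)\xi$, and $Z$ is a function of $\lambda$. Hence Assumption 2.1 holds with $\vartheta=(\beta,\theta)'$, and $|\vartheta|\le1$. The post-intervention completeness condition of LTV also holds, because $W$ and $Z$ are binary and dependent. We have $Y=\kappa\xi$ and
$$A=\frac1{1+\mu}\begin{pmatrix}a&0\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\mu&1\end{pmatrix}.$$
The last matrix and its inverse have norm at most $1+\mu$, so the singular values of $A$ lie in $[\kappa,1]$.

In higher dimensions, let each additional donor or surrogate be a new factor, equal to an independent symmetric sign, with weight zero and a proxy equal to itself. Set any remaining proxies to zero. Then $|Z|(|D|+|Y|)+|X|\le\sqrt p(\sqrt{p+3}+1)+1<3p$.

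The resulting law $P_a$ belongs to $\mathcal P(\kappa)$. It is affine in $a$, it carries information on $a$ only through $\chi$, and $\tau(P_a)=-\mu\kappa/a$. ∎

**Remark 3.1.** Take two equally long regimes with distinct parameters $a_1,a_2>0$. The pooled moments converge to those of $P_{(a_1+a_2)/2}$. The post-intervention GMM estimator therefore converges to $-2\mu\kappa/(a_1+a_2)$, which is not the ATT. ∎

**Remark 3.2.** Let $\kappa=n^{-1/4}$ and $m\asymp\sqrt{n/\log n}$. By Corollary 3.1, the ATT can be estimated consistently. Yet with $\mu=1$, the laws $P_{4\kappa}$ and $P_{-4\kappa}$ have effects $-1/4$ and $1/4$, and their $m$-fold products have Kullback–Leibler divergence $O(\kappa^2m)\to0$. The sign of the effect in a regime of length $m$ thus cannot be learned. ∎

We now construct the estimator. Let $\phi$ be a function of $w$ observations. For a vector $g=(g_1,\dots,g_{w-1})$ of positive integer gaps with sum $\|g\|_1$, define
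$$S_g(\phi)=\sum_{t=1}^{n-\|g\|_1}\phi(O_t,O_{t+g_1},O_{t+g_1+g_2},\dots,O_{t+\|g\|_1}).$$
We call each tuple in this sum a window, and write $P^w\phi$ for the mean of $\phi$ under $w$ independent draws from $P$.

**Lemma 3.1** (Extrapolation over gaps). *Suppose Assumption 2.3 holds, $\|g\|_1\le m$, and $\phi$ is integrable under all products of the regime laws. Then*
$$E[S_g(\phi)]=\sum_{t=1}^nP_t^w\phi+\sum_{j=1}^{w-1}g_jJ_j,$$
*where the numbers $J_j$ do not depend on $g$.*

*Proof.* A window spans at most $m+1$ dates, so it meets at most two regimes. Regime $b$, of length $\ell_b$, contains $\ell_b-\|g\|_1$ windows, each with mean $e_b=P_{(b)}^w\phi$. At the break after regime $b$, exactly $g_j$ windows have their first $j$ observations before the break and the rest after it. All of them fit inside the two adjacent regimes, and their common mean $e_{b,j}$ does not depend on $g$. The claim follows with $J_j=\sum_be_{b,j}-\sum_be_b$. ∎

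The expectation is affine in $g$, so we can extrapolate to $g=0$, where the breaks contribute nothing. It remains to find a $\phi$ with small bias within a regime and controlled variance across a break.

Choose a step size $\eta\in(0,1/4]$ and an integer $0\le k\le m/4$, and let $w=2k+1$. Number the observations of a window $1,\dots,w$. Start from $x_0=0\in\mathbb R^p$ and $y_0=0\in\mathbb R^d$, and for $i=1,\dots,2k$ set
$$\begin{aligned}i\text{ odd}:&\quad y_i=(1-\eta\kappa)y_{i-1}+\eta Z_i(D_i'x_{i-1}-Y_i),&& x_i=x_{i-1},\\ i\text{ even}:&\quad x_i=x_{i-1}-\eta D_iZ_i'y_{i-1},&& y_i=y_{i-1}.\end{aligned} \tag{2}$$
The vector $x_i$ tracks the weights, and $y_i$ accumulates violations of the moment equation. Our estimator is
$$\hat\tau=\frac{2S_{(1,\dots,1)}(\phi)-S_{(2,\dots,2)}(\phi)}n,\qquad\phi=\tilde X_w'x_{2k}. \tag{3}$$
Appendix B shows that it attains the upper bound in Theorem 3.1, with $k$ and $\eta$ depending only on $(n,m,\kappa,\sigma)$.

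Theorem 3.1 leaves open whether knowing the dates improves the constant in the exponent. For fixed $m$ the answer is exact.

**Theorem 3.2** (Fixed minimum regime length). *Under Assumptions 2.1–2.3, fix $m\ge1$ and $\kappa\in(0,1)$. As $n\to\infty$, the risks $R(n,m,\kappa)$ and $R^\circ(n,m,\kappa)$ converge to the same limit $R_\infty(m,\kappa)$. Moreover,*
$$\lim_{m\to\infty}R_\infty(m,\kappa)^{1/m}=\sqrt{\frac{1-\kappa}{1+\kappa}}.$$

## 4 Extensions

### 4.1 Inference

In a single long regime, one would estimate $\vartheta$ from (1) by GMM with identity weighting and report $\bar X'\hat\gamma$. When $d=p$, this is the estimator PI-P of LTV. Its influence function is
$$\psi_t=(X_t-EX_t)'\gamma+\omega'Z_t(Y_t-D_t'\vartheta),\qquad\omega=A(A'A)^{-1}E[\tilde X_t],$$
with all parameters evaluated at $P_t$. Let $v_n=n^{-1}\sum_tE\psi_t^2$.

To estimate $v_n$, put $h=\lceil\sqrt{k/\eta}\rceil$. For $t>h$, estimate $(EX_t,\vartheta,\omega)$ from the sample moments of the preceding $h$ periods, using the Moore–Penrose inverse. Project the three estimates onto the balls of radii $\sigma$, $1$ and $\sigma/\kappa$, and substitute them into $\psi_t$ to obtain $\hat\psi_t$. Set $\hat v=n^{-1}\sum_{t>h}\hat\psi_t^2$.

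**Theorem 4.1** (Asymptotic normality). *Fix $\kappa\in(0,1]$, and consider any sequence of models satisfying Assumptions 2.1–2.3 with $m/\log n\to\infty$. Choose $k\le m/4$ with $k/\log n\to\infty$ and $k/n\to0$, and let $\eta=\sqrt{(\log n)/k}$. Then*
$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{t=1}^n\psi_t+o_p(1).$$
*If also $\liminf v_n>0$, then $\sqrt{n/\hat v}\,(\hat\tau-\tau)\xrightarrow{d}N(0,1)$.*

### 4.2 Serial Dependence

Suppose the observations are $q$-dependent. The lower bounds continue to hold, because independence is a special case. For an upper bound, split the dates into their $q+1$ residue classes modulo $q+1$. Each class is an independent sequence whose regimes have length at least $m'=\lfloor m/(q+1)\rfloor$. Apply (3) to each class and average with weights proportional to class size.

By Minkowski's inequality, the upper bound of Theorem 3.1 holds with $m'$ and $n'=\lfloor n/(q+1)\rfloor$ in place of $m$ and $n$, provided $m'\ge1$ and $\kappa^2n'\ge e$. For fixed $q$, Corollary 3.1 is unchanged except that its constants depend on $q$.

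## 5 Conclusion

Identification from post-intervention data allows synthetic control with surrogates to withstand frequent breaks in every parameter. In the model studied here, the parametric rate requires the concentration parameter of each regime to be at least of the order of the logarithm of the overall one. The break dates need not be known or estimated.

We have not found the sharp constant in this threshold, and we have not studied finite-sample performance. Our tuning uses lower bounds on $m$ and $\kappa$. Adaptation to these quantities and general mixing dependence are left open.

## Appendix A: Proof of the Lower Bound in Theorem 3.1

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. For $0<z<1$,
$$\mathsf T_j\Big(\frac{1+z^2}{1-z^2}\Big)=\cosh(2j\operatorname{artanh}z). \tag{4}$$

**Lemma A.1.** *Let $0<u<v$ and let $k\ge1$ be an integer. There are finitely supported probability measures $\pi_0,\pi_1$ on $\{u\le|a|\le v\}$ whose moments agree up to order $2k$ and for which*
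$$\int\frac ua\,d(\pi_1-\pi_0)\ge2\exp\{-(2k+1+v/u)\operatorname{artanh}(u/v)\}.$$

*Proof.* Let $l$ be the smallest odd integer with $l\ge v/u$, and put $f(a)=v\mathsf T_l(a/v)/\{a\mathsf T_l'(0)\}$. This is an even polynomial of degree $l-1$ with $f(0)=1$. Since $|\mathsf T_l'(0)|=l$, we have $|af(a)|\le u$ on $[-v,v]$.

Let $K=k+(l-1)/2$. Let $a_0^2,\dots,a_K^2$, with $a_i>0$, be the extremal points of $\mathsf T_K$ transported to $[u^2,v^2]$. Let $b_i$ be the Lagrange weights for extrapolation to zero, so that $\sum_ib_iF(a_i^2)=F(0)$ for every polynomial $F$ of degree at most $K$. The $b_i$ alternate in sign, as do the values of the transported Chebyshev polynomial at the nodes. Hence (4) gives $\sum_i|b_i|=\cosh\{2K\operatorname{artanh}(u/v)\}$.

Let $\nu$ be the signed measure with mass $\pm b_ia_if(a_i)/2$ at $\pm a_i$. Its even moments vanish, including its total mass. For $0\le j\le k$,
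$$\int a^{2j-1}d\nu=\sum_ib_if(a_i)a_i^{2j}=\mathbf 1\{j=0\}.$$
Its total variation norm satisfies $\|\nu\|\le u\sum_i|b_i|$. Write $\nu=\|\nu\|(\pi_1-\pi_0)/2$ using the Jordan decomposition. The integral in the lemma equals $2u/\|\nu\|$, and the claim follows from $2K\le2k+1+v/u$. ∎

**Step 1: The parametric term.** Use Example 3.1 with $\mu=1$ and a single regime. Compare $a=4\kappa$ with $a=4\kappa+\varepsilon$, where $\varepsilon=1/(4\sqrt n)\le\kappa/4$. The effects differ by at least $\varepsilon/(17\kappa)$. The Kullback–Leibler divergence between the samples is at most $n\varepsilon^2/(1-16\kappa^2)\le1/12$. Le Cam's two-point bound gives
$$R^\circ\ge c/(\kappa\sqrt n)=ce^{-L/2}. \tag{5}$$

**Step 2: A mixture bound.** Let $n\ge2m$ and $B=\lfloor n/m\rfloor-1$. Give the first regime length $n-Bm\in[m,2m)$ and law $P_u$. Follow it with $B$ regimes of length $m$, whose parameters are drawn independently from $\pi_i$. Let $Q_i$ be the marginal law of the $m$ signs $\chi$ in one such regime.

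Since $|\tau(P_a)|\le1$, any estimator may be clipped to $[-1,1]$. Its means under the two mixtures then differ by at most $2B\,\mathrm{TV}(Q_0,Q_1)$. Each of these means is within the estimator's maximal risk of the prior mean of $\tau$. Therefore
$$2R^\circ\ge\Big(1-\frac{2m}n\Big)\frac\mu{(1+\mu)^2}\int\frac ua\,d(\pi_1-\pi_0)-2B\,\mathrm{TV}(Q_0,Q_1). \tag{6}$$

The density of $Q_i$ relative to uniform signs is $\int\prod_{t=1}^m(1+a\chi_t)\,d\pi_i(a)$. Products of distinct signs are orthonormal under the uniform law. For the priors of Lemma A.1, the Cauchy–Schwarz inequality thus gives
$$\mathrm{TV}(Q_0,Q_1)^2\le\sum_{2k<j\le m}\binom mjv^{2j}. \tag{7}$$

**Step 3: Choice of priors.** We show that $R^\circ\ge ce^{-44\Lambda}$, after two reductions.

First, suppose $m>L$ and $\Lambda<1$. Increase $m$ to $\lceil1/(\kappa^2L)\rceil\le n$. This cannot increase $R^\circ$, and it puts $\Lambda$ in $[1,\sqrt2]$. At the cost of a constant, we may therefore assume $\Lambda\ge1$ whenever $m>L$.

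Second, if $\Lambda>L/8$, the claim follows from (5). So assume $\Lambda\le L/8$. Whether $m\le L$ or $m>L$, we then have $\kappa^2m\le L/64$, and hence $m\le n/64$.

Now take
$$\mu=1,\qquad u=4\kappa,\qquad v=\min\{1,\sqrt{L/m}\},\qquad k=\lceil4\min\{m,L\}\rceil.$$
Then $u/v\le1/2$ and $ku/v\le20\Lambda$. Since $\operatorname{artanh}z\le1.1z$ on $[0,1/2]$, the integral in (6) is at least $2e^{-44\Lambda-1.65}\ge e^{-44\Lambda}/3$.

If $m\le L$, the sum in (7) is empty. If $m>L$, its $j$th term is at most $(eL/j)^j\le e^{-j}$, because $j>8L$. So $\mathrm{TV}(Q_0,Q_1)\le e^{-k}\le e^{-4L}$, while $\Lambda\ge1$ gives $B\le n/m\le Le^L$. In both cases,
$$2R^\circ\ge e^{-44\Lambda}/24-2e^{-2L}.$$
By (5), $e^{-2L}\le CR^\circ$. This proves the claim, and with (5) the lower bound. ∎

## Appendix B: Proof of the Upper Bound in Theorem 3.1

This appendix holds for every $\kappa\le1$. Consider one window in (3). It contains at most one break. Write $\zeta_i=(x_i,y_i)$ and $r=e^{-\eta\kappa/4}$. Each update in (2) is affine in $\zeta_{i-1}$, with coefficients independent of $\zeta_{i-1}$. Let $G_i$ be the expectation of its linear part, and let $G_{j:i}=G_j\cdots G_{i+1}$, with $G_{j:j}=I$.

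**Step 1: The mean recursion.** Take an odd step followed by an even step in the same regime, and use the singular vectors of $A$ as coordinates. Components of $y$ orthogonal to the range of $A$ are multiplied by $1-\eta\kappa$. On the two coordinates belonging to a singular value $s$, the linear map is
$$y^+=(1-\eta\kappa)y+\eta sx,\qquad x^+=x-\eta sy^+.$$
Define $V(x,y)=x^2+(1-\eta\kappa)y^2+(\eta s-\kappa/s)xy$. Substituting first for $x^+$ and then for $y^+$ gives
$$V(x^+,y^+)=x^2+(y^+)^2-(\eta s+\kappa/s)xy^+=(1-\eta\kappa)V(x,y).$$
Since $|\eta s-\kappa/s|\le1$ and $\eta\kappa\le1/4$, the form $V$ lies between $(x^2+y^2)/4$ and $3(x^2+y^2)/2$. A run of $j$ such pairs therefore has operator norm at most $\sqrt6\,r^{2j}$.

Any product $G_{j:i}$ consists of at most two such runs and at most four single steps, each single step having norm at most $5/4$. Hence
$$\|G_{j:i}\|\le Cr^{j-i}. \tag{8}$$

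By (1), $\zeta^*(P)=(\vartheta,0)$ is a fixed point of both expected updates under $P$. Applying (8) before and after the possible break gives $|E\zeta_i|\le C$. Applying it again gives
$$|E\zeta_j-\zeta^*(P)|\le Cr^{j-i}\quad\text{if observations }i+1,\dots,j\text{ have law }P. \tag{9}$$
In particular, $|P^w\phi-\tau(P)|\le Cr^{2k}$. Lemma 3.1 applies because $4k\le m$, and the terms $J_j$ cancel in (3). Thus
$$|E\hat\tau-\tau|\le Ce^{-\eta\kappa k/2}. \tag{10}$$

**Step 2: Fluctuations within a window.** Let $\nu_i=\zeta_i-E[\zeta_i\mid O_1,\dots,O_{i-1}]$. With $A$ and $\vartheta$ evaluated at the law of observation $i$,
$$\nu_i=\begin{cases}\eta\big(0,\ (Z_iD_i'-A)x_{i-1}-(Z_iY_i-A\vartheta)\big),&i\text{ odd},\\-\eta\big((D_iZ_i'-A')y_{i-1},\ 0\big),&i\text{ even}.\end{cases} \tag{11}$$
Put $U_j=E|\zeta_j-E\zeta_j|^2$. Assumption 2.2 and $|E\zeta_{i-1}|\le C$ give $E|\nu_i|^2\le C\eta^2(1+U_{i-1})$. The terms of $\zeta_j-E\zeta_j=\sum_{i\le j}G_{j:i}\nu_i$ are orthogonal in $L^2$. So, for some $C_1\ge1$ depending only on $\sigma$,
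$$U_j\le C_1\eta^2\sum_{i=1}^jr^{2(j-i)}(1+U_{i-1}).$$
Induction on $j$ gives two bounds. The first uses $r\le1$, and the second uses $(1-r^2)^{-1}\le4/(\eta\kappa)$:
$$1+U_j\le(1+C_1\eta^2)^j,\qquad\text{and}\qquad U_j\le\frac{8C_1\eta}\kappa\le1\ \text{ if }\eta\le\frac\kappa{8C_1}. \tag{12}$$
Let $M^2$ be the maximum of $1+U_j$ over all positions and windows.

**Step 3: Summing over windows.** With $\bar c=(E\tilde X_w,0)$,
$$\phi-E\phi=\sum_{i=1}^{2k}\bar c'G_{2k:i}\nu_i+(\tilde X_w-E\tilde X_w)'x_{2k}. \tag{13}$$
The term for position $i$ is a martingale difference at the calendar date of observation $i$. In either sum $S_g$ in (3), a given date occupies each position in at most one window. Collecting terms by date therefore gives $S_g-ES_g=\sum_t\Delta_t$, where the $\Delta_t$ are martingale differences with
$$\|\Delta_t\|_{L^2}\le CM\Big(1+\eta\sum_{j\ge0}r^j\Big)\le CM/\kappa. \tag{14}$$
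Together with (10), this yields
$$\|\hat\tau-\tau\|_{L^2}\le Ce^{-\eta\kappa k/2}+CM/(\kappa\sqrt n). \tag{15}$$

**Step 4: Tuning.** Take
$$k=\lfloor m/4\rfloor,\qquad\eta=\max\left\{\frac\kappa{8C_1},\ \min\Big\{\frac14,\sqrt{\frac L{C_1m}}\Big\}\right\}.$$
Then $\eta\kappa m\ge c\Lambda$, so the first term of (15) is at most $Ce^{-c\Lambda}$.

If $\eta=\kappa/(8C_1)$, then $M^2\le2$ by (12), and the proof is complete. Otherwise, $\kappa/(8C_1)<\eta\le\sqrt{L/(C_1m)}$. These inequalities give $\Lambda\le8\sqrt{C_1}L$ and, by (12), $M^2\le e^{2C_1\eta^2k}\le e^{L/2}$. The second term of (15) is then at most $Ce^{-L/4}\le Ce^{-c\Lambda}$. ∎

## Appendix C: Proof of Theorem 3.2

Take $w=m$. Let $\mathbf 1$ be the vector of $m-1$ ones and $\mathbf e_j$ the $j$th unit vector. Define a random signed measure on $m$-tuples of observations by
$$\hat Q\phi=\frac1n\Big\{mS_{\mathbf 1}(\phi)-\sum_{j=1}^{m-1}S_{\mathbf 1+\mathbf e_j}(\phi)\Big\}.$$
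Every gap vector here has sum at most $m$, and the coefficient of each $J_j$ in Lemma 3.1 is $m-(m-1)-1=0$. Hence
$$E\hat Q=\bar Q:=\frac1n\sum_{t=1}^nP_t^m. \tag{16}$$

**Step 1: Equality of the limits.** Fix $n_0\ge2m$ and $\varepsilon>0$. Partition $n_0$ dates as in Step 2 of Appendix A, into a first regime and $B$ regimes of length $m$. Choose an estimator for this partition with risk at most $R^\circ(n_0,m,\kappa)+\varepsilon$, and clip it to $[-\sigma,\sigma]$. Fix the law of the first regime and integrate out its observations. This leaves a bounded function $F$ of $B$ blocks of $m$ observations.

Now consider any model of length $n$. Draw the laws of the $B$ blocks independently and uniformly from $P_1,\dots,P_n$. The blocks are then independent with law $\bar Q$. Averaging the bias bound of the chosen estimator over these draws gives
$$|\bar Q^BF-\tau|\le R^\circ(n_0,m,\kappa)+\varepsilon+4\sigma m/n_0,$$
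where the last term accounts for the first regime.

Estimate $\bar Q^BF$ by $\hat Q^BF$, which does not use the dates. It equals $n^{-B}$ times a sum of bounded terms indexed by $B$-tuples of windows. In what follows, constants may depend on $m$ and $B$ but not on the model.

Only $O(n^{B-1})$ tuples contain overlapping windows, and in the other tuples the windows are independent. By (16), $E[\hat Q^BF]=\bar Q^BF+O(1/n)$. Changing one observation changes $\hat Q^BF$ by $O(1/n)$, so the Efron–Stein inequality bounds its variance by $O(1/n)$. Letting $n\to\infty$ and then $\varepsilon\to0$,
$$\limsup_{n\to\infty}R(n,m,\kappa)\le R^\circ(n_0,m,\kappa)+4\sigma m/n_0.$$
Taking the lower limit in $n_0$ gives $\limsup R\le\liminf R^\circ$. Since $R^\circ\le R$, both converge to the same limit.

**Step 2: Upper bound on the limit.** Let $k=\lfloor(m-1)/2\rfloor\ge1$. Define a polynomial $f$ of degree $k-1$ by
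$$1-zf(z)=\mathsf T_k\Big(\frac{1+\kappa^2-2z}{1-\kappa^2}\Big)\Big/\mathsf T_k\Big(\frac{1+\kappa^2}{1-\kappa^2}\Big).$$
By (4), $|1-zf(z)|\le2\{(1-\kappa)/(1+\kappa)\}^k$ on $[\kappa^2,1]$. By (1),
$$\big|E[\tilde X]'f(A'A)A'E[ZY]-\tau(P)\big|\le2\sigma\Big(\frac{1-\kappa}{1+\kappa}\Big)^k.$$
Each monomial in the first term is a product of at most $2k+1\le m$ expectations. Replacing these by distinct observations gives a function $\phi$ that is unbiased for that term. Its second moment is bounded uniformly over products of laws in $\mathcal P(\kappa)$.

Each window overlaps a bounded number of others, so $\hat Q\phi$ has variance $O(1/n)$. By (16), $R_\infty\le2\sigma\{(1-\kappa)/(1+\kappa)\}^k$.

**Step 3: Lower bound on the limit.** Use Example 3.1 with $\mu=1/m$, so that $u=(1+1/m)^2\kappa<1$ for large $m$. Apply Lemma A.1 with $v=1$ and $k=\lceil m/2\rceil$. The sum in (7) is empty, so (6) gives
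$$R_\infty\ge\frac1{4m}\exp\{-(m+2+1/\kappa)\operatorname{artanh}u\}.$$
As $m\to\infty$, we have $u\to\kappa$. The $m$th roots of the bounds in Steps 2 and 3 both tend to $e^{-\operatorname{artanh}\kappa}=\sqrt{(1-\kappa)/(1+\kappa)}$. ∎

## Appendix D: Proof of Theorem 4.1

Constants may now depend on $\kappa$. The tuning gives $\eta\to0$, $\eta k/\log n\to\infty$, $\eta h\to\infty$ and $h/k\to0$. By (10), the bias is $o(n^{-1/2})$. By (12), $U_j=O(\eta)$.

Call a date $t$ *interior* if $t>4k$ and $[t-2h,t+2h]$ lies within one regime. At most $4k+4hn/m=o(n)$ dates are not interior. Put $\varepsilon_n=r^h+\sqrt\eta$, which tends to zero.

Fix an interior date $t$ and either of the sums in (3). For each position $i\ge w-h$, there is a window with $t$ in position $i$. Its observations from position $i-h$ onward have law $P_t$. By (9) and (12), $\|\zeta_{i-1}-\zeta^*(P_t)\|_{L^2}=O(\varepsilon_n)$.

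Write $e_t=Z_t(Y_t-D_t'\vartheta)$. By (11), for $w-h\le i\le2k$,
$$\nu_i=\mathbf 1\{i\text{ odd}\}\,(0,-\eta e_t)+O_{L^2}(\eta\varepsilon_n).$$
Position $w$ contributes $(X_t-EX_t)'\gamma+O_{L^2}(\varepsilon_n)$ to $\Delta_t$. By (8), the positions $i<w-h$ contribute $O_{L^2}(r^h)$ in total. Let $G_{\rm o}$ and $G_{\rm e}$ be the odd and even mean matrices under $P_t$. Summing over positions in (13),
$$\Delta_t=(X_t-EX_t)'\gamma+\bar c'\sum_{j\ge0}(G_{\rm e}G_{\rm o})^jG_{\rm e}(0,-\eta e_t)+O_{L^2}(\varepsilon_n).$$

The series is the fixed point $(x,y)$ of the map
$$y^+=(1-\eta\kappa)y+\eta(Ax-e_t),\qquad x^+=x-\eta A'y^+.$$
At this point, $A'y=0$ and $\kappa y=Ax-e_t$, so $x=(A'A)^{-1}A'e_t$. Hence $\|\Delta_t-\psi_t\|_{L^2}=O(\varepsilon_n)$ uniformly over interior dates. At all other dates this norm is bounded, by (14).

The variables $\Delta_t-\psi_t$ are martingale differences, so their sum is $o_{L^2}(\sqrt n)$. This holds for both sums in (3), whose coefficients add to one, and the expansion follows. The $\psi_t$ are independent and centered, with bounded fourth moments. When $\liminf v_n>0$, Lyapunov's theorem gives $\sqrt{n/v_n}(\hat\tau-\tau)\xrightarrow{d}N(0,1)$.

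It remains to treat $\hat v$. Since $h\to\infty$ and the singular values of $A$ are at least $\kappa$, the local estimates of $(EX_t,\vartheta,\omega)$ are consistent uniformly over interior dates. They are also bounded and independent of $O_t$. Thus $E(\hat\psi_t-\psi_t)^2$ tends to zero uniformly over interior dates and is bounded elsewhere, where we set $\hat\psi_t=0$ for $t\le h$. It follows that $\hat v=n^{-1}\sum_t\psi_t^2+o_p(1)=v_n+o_p(1)$. ∎
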